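# Net Flow and the Number of Clusters in Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-based clustering divides a directed graph (digraph) into clusters with a large net flow between them. Little is known about how the attainable flow depends on the number of clusters. This paper determines that dependence up to universal constants. Let $\mathrm{TF}_k$ be the largest total net flow between $k$ clusters. We show that
$$\mathrm{TF}_k=O\Big(\min\Big\{k/\ell,\ \sqrt{k/\log \ell}\Big\}\Big)\cdot\mathrm{TF}_\ell\qquad\text{for } 3\leqslant \ell\leqslant k .$$
Our main result is that there is no further constraint: every bounded non-decreasing sequence obeying these inequalities agrees, within a universal factor and for all $k$ at once, with the sequence $\mathrm{TF}_k$ of a single digraph. We also ask whether good clusterings for different $k$ can be chosen nested. For $k$-center and $k$-median this costs a constant factor. For net flow on $n$ vertices, we prove that the worst-case cost is $\Theta((\log n/\log\log n)^2)$.

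# Chapter 1. Introduction

In trade and migration networks, a cluster is often recognised by the direction of its edges: it sends more to some clusters than it receives from them. Cucuringu et al. [7] proposed finding such clusters with a Hermitian adjacency matrix. Laenen's thesis [13] related this method to the *net flow* between clusters, and used its absolute value, the *trade flow*, to score a pair of clusters.

The thesis treats each number of clusters differently. It finds the optimal flow for $k=2$ in linear time, proves a structure theorem for $k=3$, and explores larger $k$ experimentally. It ends by asking what role $k$ plays for digraphs. We make this into a precise question. Suppose we plot the best total trade flow of a digraph against $k$. *Which curves can appear?*

The answer matters whenever $k$ is chosen from such a plot, since it says what small values of $k$ can reveal about large ones. We show that, up to constants, the curve is subject to exactly three rules from $k=3$ onwards:

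1. it does not decrease;
2. it grows at most linearly;
3. between $\ell$ and $k$ clusters it grows by a factor of at most $\sqrt{k/\log\ell}$.

The rules themselves have a short proof. The main work is to show that they are complete, with a constant that does not depend on how many scales of $k$ are involved.

The rest of the paper is arranged as follows. Chapter 2 fixes notation and reviews earlier work. Chapter 3 proves the characterisation (Theorem 3.2). Chapter 4 determines how closely a single hierarchy of partitions can follow the curve (Theorem 4.1). The standard inequalities we use, and one elementary proof, are in the appendix.

# Chapter 2. Background

Section 2.1 sets up notation, Section 2.2 defines the objective, and Section 2.3 describes the closest earlier results.

## 2.1 Graphs and Matrices

Let $G=(V,E,w)$ be a digraph with non-negative weights and $n=|V|$. Its *net flow matrix* is $B_{uv}\triangleq w(u,v)-w(v,u)$, so the Hermitian adjacency matrix of [7, 13] is $iB$. Every real skew-symmetric matrix $B$ arises in this way, by taking $w(u,v)=\max\{B_{uv},0\}$. The net flow from $S$ to $T$ is
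$$\mathrm{NF}(S,T)\triangleq\sum_{u\in S,\,v\in T}B_{uv}.$$
In particular $\mathrm{NF}(S,S)=0$.

For a matrix $X$, we write $\|X\|_1$ for the sum of the absolute values of its entries and $\|X\|_F$ for its Frobenius norm. We put $\langle X,Y\rangle\triangleq\sum_{u,v}X_{uv}Y_{uv}$. We let $\|X\|_{\infty\to1}$ be the maximum of $x^\intercal Xy$ over sign vectors $x,y$. Logarithms are natural unless a base is shown, and $[k]=\{1,\dots,k\}$.

## 2.2 Objective Function

The total trade flow of a partition $\mathcal P=\{S_1,\dots,S_k\}$ of $V$ is
$$\mathrm{TF}(\mathcal P)\triangleq\sum_{a<b}|\mathrm{NF}(S_a,S_b)| .$$
By the triangle inequality, refining a partition cannot decrease this value. Let $\mathrm{TF}_k(G)$ be its maximum over partitions with at most $k$ clusters. We call the bounded non-decreasing sequence $(\mathrm{TF}_k(G))_{k\geqslant2}$ the *flow profile* of $G$.

The first term is the quantity computed in [13, Section 4.3]. If all row sums of $B$ vanish, then $\mathrm{TF}_2=0$, and $\mathrm{TF}_3$ is the maximum of the cyclic flow $\mathrm{NF}(S,T)+\mathrm{NF}(T,R)+\mathrm{NF}(R,S)$ from [13, Section 3.1].

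## 2.3 Related Work

**Flow-Based Clustering of Digraphs.** Guarantees for Hermitian methods have been proved for block models [7] and under eigengap assumptions [13, 14]. Hayashi, Aksoy and Park [10] interpret their skew-symmetric method as a relaxation of trade flow for two clusters. Other methods for finding imbalanced cuts appear in [11, 17]. These works aim to find a clustering for a given $k$. We are not aware of earlier work on which flow profiles are possible.

**Norms of Step Matrices.** The closest known result is the inequality $\|X\|_1\leqslant\sqrt{2k}\,\|X\|_{\infty\to1}$ for $k\times k$ matrices. It goes back to Littlewood [16], with Szarek's constant [20], and is used for step functions in graph limit theory [12]. In our terms it gives the sharp order $\mathrm{TF}_k=O(\sqrt k)\,\mathrm{TF}_3$, which is the case $\ell=3$ of Lemma 3.1. Our proof of that lemma extends the same random-sign argument.

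The converse uses four ideas from elsewhere:

- the discretisation of quasi-concave functions from interpolation theory [5];
- Gaussian comparison in the manner of Chevet and Gordon [9];
- fixing a self-overlap matrix, as is done for vector spin glasses [18];
- superadditivity of information, as in direct sum theorems [6].

**Hierarchical Clustering.** Dasgupta and Long [8] showed that one hierarchy can be within a constant factor of the optimal $k$-center cost for every $k$. The same holds for $k$-median and related objectives [19, 15]. The best possible factor is called the price of hierarchy [3]. Chapter 4 shows that this price is unbounded for net flow, and finds its order.

# Chapter 3. Flow Profiles

In Section 3.1 we prove the growth rules and state the Profile Theorem. In Section 3.2 we construct a digraph with a prescribed profile. Section 3.3 gives examples and an unweighted version.

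## 3.1 Profile Theorem

Informally, there are two ways to merge $k$ clusters into $\ell$ while keeping flow. We can merge at random, which keeps about an $\ell/k$ fraction. Alternatively, we can merge one side of a cut into about $\log\ell$ groups, and sort the other side by the directions of its flows to these groups. Accordingly, we define
$$\rho(\ell,k)\triangleq\min\left\{\frac k\ell,\ \sqrt{\frac{k}{\log\ell}}\right\},\qquad 3\leqslant\ell\leqslant k .$$

**Lemma 3.1.** *Every digraph satisfies $\mathrm{TF}_k\leqslant64\,\rho(\ell,k)\,\mathrm{TF}_\ell$ for all $3\leqslant\ell\leqslant k$.*

*Proof.* Contract the clusters of an optimal $k$-way partition to single vertices. A random bipartition separates each pair with probability $1/2$. Hence there is a bipartition $(U,U')$ whose $U\times U'$ block $X$ of the contracted net flow matrix has $\|X\|_1\geqslant\mathrm{TF}_k/2$.

Fix $1\leqslant d\leqslant k$, and split $U'$ into groups $U'_1,\dots,U'_d$ of size at most $2k/d$. Take independent random signs $\sigma_v$, and put $X'_{uj}=\sum_{v\in U'_j}\sigma_vX_{uv}$. Khintchine's inequality (Lemma A.1) and Cauchy–Schwarz give
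$$\mathbb E|X'_{uj}|\geqslant\frac1{\sqrt2}\Big(\sum_{v\in U'_j}X_{uv}^2\Big)^{1/2}\geqslant\frac12\sqrt{\frac dk}\sum_{v\in U'_j}|X_{uv}| .$$
Fix signs with $\|X'\|_1\geqslant\frac12\sqrt{d/k}\,\|X\|_1$, and split each $U'_j$ into two clusters according to them. We now cluster $U$ in two ways.

First, apply the same step to the rows of $X'$. This gives a $d\times d$ matrix $X''$ with $\|X''\|_1\geqslant\frac d{4k}\|X\|_1$. Each entry of $X''$ is a signed sum of four net flows between clusters, and different entries use different pairs. Thus
$$\mathrm{TF}_{4d}\geqslant\frac d{8k}\,\mathrm{TF}_k. \tag{3.1}$$

Second, cluster the elements of $U$ by the sign patterns of their rows in $X'$, counting zero as positive. Rows in the same cluster add without cancellation, so
$$\mathrm{TF}_{2^d+2d}\geqslant\|X'\|_1\geqslant\frac14\sqrt{\frac dk}\,\mathrm{TF}_k. \tag{3.2}$$

For $\ell\geqslant4$, use (3.1) with $d=\lfloor\ell/4\rfloor\geqslant\ell/8$. Use (3.2) with $d=\lfloor\log_2\ell\rfloor-1\geqslant\frac13\log\ell$, for which $2^d+2d\leqslant\ell$. These give the two bounds.

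For $\ell=3$, take $d=1$ in the second construction. One of the four pairs of clusters across $(U,U')$ has absolute net flow at least $\mathrm{TF}_k/(16\sqrt k)$. Keep this pair and merge the rest. Since $\rho(3,k)\geqslant\sqrt{k/3}$, the lemma follows. □

For $\kappa\geqslant1$, call a bounded sequence $0\leqslant t_2\leqslant t_3\leqslant\cdots$ *$\kappa$-admissible* if
$$t_k\leqslant\kappa\,\rho(\ell,k)\,t_\ell\qquad\text{for all }3\leqslant\ell\leqslant k .$$

**Theorem 3.2 (The Profile Theorem).** *There is a universal constant $C$ for which the following statements hold.*

1. *The flow profile of every digraph is $64$-admissible.*
2. *For every $\kappa$-admissible sequence $(t_k)$ there is a finite digraph $G$ with*
$$t_k\leqslant\mathrm{TF}_k(G)\leqslant C\kappa\,t_k\qquad\text{for all }k\geqslant2 .$$

The first statement is Lemma 3.1. Note that $t_2$ may be any number between $0$ and $t_3$. The two-cluster optimum therefore gives no upper bound on the rest of the curve.

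## 3.2 Analysis of the Construction

We build $G$ from blocks, one for each scale at which the curve changes. The following lemma chooses the scales. Its proof is in Appendix A.2.

**Lemma 3.3.** *Let $(t_k)$ be $\kappa$-admissible with $t_3>0$. There are integers $3=k_1<\dots<k_J$ with $k_{j+1}\geqslant4k_j$, and weights $\tau_j>0$, such that for every $\ell\geqslant3$:*

1. $\max_j\tau_j\min\{1,\ell/k_j\}\geqslant t_\ell/3$;
2. $\sum_j\tau_j\min\{1,\ell/k_j\}\leqslant4\kappa t_\ell$;
3. $\tau_j/\sqrt{k_j}\leqslant\kappa t_\ell/\sqrt{\log\ell}$ *whenever* $k_j>\ell$.

Block $j$ will have $k_j$ vertices and total flow of order $\tau_j$. By Lemma 3.1, a partition into $\ell<k_j$ clusters can collect flow of order $\tau_j\sqrt{\log\ell/k_j}$ from it. Statement 3 bounds each of these amounts, but it does not bound their sum. A disjoint union of the blocks can therefore overshoot by a factor of order $J$.

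Instead, we place the blocks on independent coordinates of one vertex set. We show that collecting flow from a coordinate uses up two resources, information and variance, and that all coordinates share one budget for each.

**Information and variance.** Let $Q$ be a $k\times\ell$ matrix whose rows $Q_i$ are probability vectors, and let $p$ be its average row. A *pattern* is a skew-symmetric matrix $F\in\{0,\pm1\}^{\ell\times\ell}$. With the convention $0\log 0=0$, define
$$\mathcal I(Q)\triangleq\frac1k\sum_{i,a}Q_{ia}\log\frac{Q_{ia}}{p_a},\qquad \Sigma(Q)\triangleq\frac1k\sum_i(Q_i-p)^\intercal(Q_i-p),$$
$$\mathcal V(Q,F)\triangleq\sum_ap_a\,\big(F\,\Sigma(Q)\,F^\intercal\big)_{aa}.$$

The next lemma supplies the blocks. We first deduce the theorem from it.

**Lemma 3.4.** *For every $k\geqslant3$ there is a skew-symmetric $k\times k$ matrix $M$, with zero row sums and $k^2/10\leqslant\|M\|_1\leqslant6k^2$, that has the following property. For every $\ell\geqslant3$, and all $Q$ and $F$ as above,*
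$$k^{-3/2}\langle M,QFQ^\intercal\rangle\leqslant\lambda\,\mathcal V(Q,F)+\frac2\lambda\,\mathcal I(Q)+9\lambda\max\{\eta,\sqrt\eta\}, \tag{3.3}$$
*where $\lambda=\sqrt{\log\ell}$ and $\eta=\ell/(\lambda\sqrt k)$.*

*Proof of Theorem 3.2.* If $t_3=0$, the whole sequence vanishes and we take a digraph without edges. Otherwise, take $k_j,\tau_j$ from Lemma 3.3, and let $M^{(j)}$ be the matrix of order $k_j$ from Lemma 3.4. Define $G_0$ on $V=[k_1]\times\dots\times[k_J]$ by
$$B_{xy}\triangleq\frac1{|V|^2}\sum_{j=1}^J\tau_j\,M^{(j)}_{x_jy_j}.$$

*Lower bound.* Partition $V$ by its $j$th coordinate. Every other block contributes zero to each net flow, because its row sums vanish. Hence
$$\mathrm{TF}_{k_j}(G_0)\geqslant\frac{\tau_j\|M^{(j)}\|_1}{2k_j^2}\geqslant\frac{\tau_j}{20}.$$
Monotonicity, Lemma 3.1 and Lemma 3.3 now give, for every $\ell\geqslant3$,
$$\mathrm{TF}_\ell(G_0)\geqslant\frac1{1280}\max_j\tau_j\min\{1,\ell/k_j\}\geqslant\frac{t_\ell}{3840}.$$

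*Upper bound.* Let $f:V\to[\ell]$ describe a partition $\mathcal P$, and let $F_{ab}$ be the sign of the net flow from cluster $a$ to cluster $b$. For uniformly random $x\in V$, put
$$Q^{(j)}_{ia}\triangleq\mathbb P[f(x)=a\mid x_j=i].$$
All these matrices have the same average row $p$, the distribution of $f(x)$. We have
$$2\,\mathrm{TF}(\mathcal P)=\sum_{x,y}B_{xy}F_{f(x)f(y)}=\sum_j\frac{\tau_j}{k_j^2}\big\langle M^{(j)},Q^{(j)}FQ^{(j)\intercal}\big\rangle. \tag{3.4}$$

We claim the two budgets
$$\sum_j\mathcal I(Q^{(j)})\leqslant\log\ell,\qquad\sum_j\mathcal V(Q^{(j)},F)\leqslant1. \tag{3.5}$$
For the first, write $H$ for entropy. Then $\mathcal I(Q^{(j)})=H(x_j)-H(x_j\mid f(x))$. By independence and subadditivity, the sum is at most $H(x)-H(x\mid f(x))=H(f(x))\leqslant\log\ell$.

For the second, fix $a$ and let $h(x)=F_{a,f(x)}$. Then $(F\,\Sigma(Q^{(j)})F^\intercal)_{aa}$ is the variance of $\mathbb E[h\mid x_j]$. The mean-zero functions of different coordinates form orthogonal subspaces, so these variances sum to at most $\mathbb E h^2\leqslant1$. Averaging over $a$ with weights $p_a$ proves the claim.

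A term of (3.4) with $k_j\leqslant\ell$ is at most $6\tau_j$, since the entries of $QFQ^\intercal$ lie in $[-1,1]$. To the other terms we apply (3.3), with $\eta_j=\ell/(\lambda\sqrt{k_j})$. Each inequality is multiplied by $\tau_j/\sqrt{k_j}$, which is at most $\kappa t_\ell/\lambda$. The contributions are as follows.

- By (3.5), the variance and information terms total at most $3\kappa t_\ell$.
- If $\eta_j\geqslant1$, the last term contributes $9\tau_j\ell/k_j$. Together with the blocks with $k_j\leqslant\ell$, these total at most $36\kappa t_\ell$, by statement 2 of Lemma 3.3.
- If $\eta_j<1$, the last term contributes at most $9\kappa t_\ell\sqrt{\eta_j}$. Since $\eta_{j+1}\leqslant\eta_j/2$, these total at most $32\kappa t_\ell$.

Hence $\mathrm{TF}_\ell(G_0)\leqslant36\kappa t_\ell$.

Finally, multiply all weights by $3840$ and add a separate edge of weight $t_2$. Since $G_0$ has zero row sums, the resulting digraph has $\mathrm{TF}_2=t_2$. The new edge raises every other term of the profile by an amount between $0$ and $t_2$. This proves the theorem. □

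**Existence of the blocks.** It remains to prove Lemma 3.4. We take $M$ to be Gaussian. Once $\Sigma(Q)$ is approximately fixed, the quadratic expression in (3.3) can be compared with one that is linear in $Q$. That expression can then be bounded row by row.

*Proof of Lemma 3.4.* Let $Z$ be a $k\times k$ matrix of independent standard Gaussians. Let $\Pi$ be the orthogonal projection onto the vectors with zero sum, and put
$$M\triangleq\tfrac12\,\Pi(Z-Z^\intercal)\Pi .$$
This matrix is skew-symmetric and has zero row sums. For $D=\Pi Q$ we have
$$\langle M,QFQ^\intercal\rangle=\langle Z,DFD^\intercal\rangle,\qquad D^\intercal D=k\,\Sigma(Q),\qquad\|DFD^\intercal\|_F\leqslant\|QFQ^\intercal\|_F\leqslant k. \tag{3.6}$$
Fix $\ell\geqslant3$ and put $\varepsilon=\min\{1,\eta\}$. Note that $\lambda\geqslant1$.

*Step 1: dividing the pairs $(Q,F)$ into classes.* Given $Q$, let
$$r_a=\frac\varepsilon\ell\big(\lfloor\ell p_a/\varepsilon\rfloor+1\big),\qquad R=\mathrm{diag}(r).$$
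Then $r_a>p_a$ and $\sum_ar_a\leqslant1+\varepsilon$. There are at most $(2\ell/\varepsilon)^\ell\leqslant(2/\varepsilon)^{\ell^2}$ possible vectors $r$.

By Jensen's inequality, $z^\intercal\Sigma(Q)z\leqslant\frac1k\sum_i(Q_iz)^2\leqslant\sum_ap_az_a^2$ for every $z$. Hence $R^{-1/2}\Sigma(Q)R^{-1/2}$ has operator norm at most $1$. By the volume bound, the symmetric matrices of operator norm at most $1$ have an $\varepsilon$-net, in that norm, of size at most $(3/\varepsilon)^{\ell^2}$. Choose a net point $N$ within $\varepsilon$ of our matrix, and put $\widehat\Sigma=R^{1/2}NR^{1/2}+\varepsilon R$. Then
$$\Sigma(Q)\preceq\widehat\Sigma\preceq\Sigma(Q)+2\varepsilon R. \tag{3.7}$$
A *class* consists of the pairs with the same $(F,r,N)$. There are at most $3^{\ell^2}$ patterns, and so at most $(18/\varepsilon^2)^{\ell^2}$ classes.

*Step 2: comparison within a class.* Fix a class. Write $\psi(Q)=\lambda\mathcal V(Q,F)+2\mathcal I(Q)/\lambda$, and let
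$$\Psi\triangleq\sup_Q\big(k^{-3/2}\langle Z,DFD^\intercal\rangle-\psi(Q)\big),$$
where $Q$ ranges over the class. For two members $Q,Q'$, relations (3.6), (3.7) and $F^\intercal=-F$ give
$$\begin{aligned}\|DFD^\intercal-D'FD'^\intercal\|_F&\leqslant\|(D-D')FD^\intercal\|_F+\|(D-D')FD'^\intercal\|_F\\&\leqslant2\sqrt k\,\|(D-D')F\widehat\Sigma^{1/2}\|_F .\end{aligned}$$
Let $\Gamma$ be a $k\times\ell$ matrix of independent standard Gaussians. The Sudakov–Fernique inequality (Lemma A.2) yields
$$\mathbb E\Psi\leqslant\mathbb E\sup_Q\Big(\frac2k\big\langle\Gamma,DF\widehat\Sigma^{1/2}\big\rangle-\psi(Q)\Big)=\mathbb E\sup_Q\Big(\frac2k\sum_{i,a}Q_{ia}g_{ia}-\psi(Q)\Big), \tag{3.8}$$
where $g=\Pi\Gamma\widehat\Sigma^{1/2}F^\intercal$. Each $g_{ia}$ is a centred Gaussian with variance at most $s_a\triangleq(F\widehat\Sigma F^\intercal)_{aa}$. By (3.7), every member of the class satisfies
$$\sum_ap_as_a\leqslant\mathcal V(Q,F)+4\varepsilon. \tag{3.9}$$

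*Step 3: bounding the linear expression.* Put
$$Y_i\triangleq\log\sum_ar_a\exp\big(\lambda g_{ia}-\lambda^2s_a/2\big).$$
This variable does not depend on the member $Q$ of the class. Jensen's inequality gives $\mathbb EY_i\leqslant\log\sum_ar_a\leqslant\varepsilon$. Applied with the weights $Q_{ia}$, it also gives
$$\sum_aQ_{ia}\big(\lambda g_{ia}-\lambda^2s_a/2\big)\leqslant\sum_aQ_{ia}\log\frac{Q_{ia}}{r_a}+Y_i .$$
Average over $i$ and multiply by $2/\lambda$. Using $r_a\geqslant p_a$ and (3.9), we obtain
$$\frac2k\sum_{i,a}Q_{ia}g_{ia}\leqslant\psi(Q)+4\lambda\varepsilon+\frac2{\lambda k}\sum_iY_i .$$
Hence $\mathbb E\Psi\leqslant6\lambda\varepsilon$ by (3.8).

*Step 4: all classes and all $\ell$.* By (3.6), $\Psi$ is a $k^{-1/2}$-Lipschitz function of $Z$. By Lemma A.3, the inequality
$$\Psi\leqslant6\lambda\varepsilon+2\ell\sqrt{\log(6/\varepsilon)/k}=6\lambda\varepsilon+2\lambda\eta\sqrt{\log(6/\varepsilon)} \tag{3.10}$$
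fails with probability at most $(36/\varepsilon^2)^{-\ell^2}$. Summed over all classes and all $\ell\geqslant3$, the failure probability is at most $\sum_{\ell\geqslant3}2^{-\ell^2}<0.01$.

If $\eta\geqslant1$, the right side of (3.10) is at most $9\lambda\eta$. If $\eta<1$, then $\eta\log(6/\eta)\leqslant\log6$, so it is at most $9\lambda\sqrt\eta$. Thus (3.3) holds for all $\ell,Q,F$ with probability at least $0.99$.

*Step 5: the size of $M$.* Each off-diagonal entry of $M$ is a centred Gaussian of variance $\frac12(1-2/k)\in[\frac16,\frac12]$. Therefore $0.2k^2\leqslant\mathbb E\|M\|_1\leqslant0.6k^2$. Minkowski's inequality gives $\mathbb E\|M\|_1^2\leqslant\frac\pi2(\mathbb E\|M\|_1)^2$.

By the Paley–Zygmund inequality, $\|M\|_1\geqslant k^2/10$ with probability at least $1/(2\pi)>0.15$. By Markov's inequality, $\|M\|_1>6k^2$ with probability at most $0.1$. All the required properties therefore hold together with positive probability. □

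## 3.3 Further Discussion

Each of the following sequences, with $t_2=0$, is $1$-admissible. Each is therefore a flow profile up to a universal factor.

- $t_k=\min\{1,\max\{k/K,\sqrt{\log k/K}\}\}$, for $K\geqslant3$. Here $t_K/t_\ell=\rho(\ell,K)$, so one digraph makes Lemma 3.1 tight for all $3\leqslant\ell\leqslant K$.
- $t_k=\sqrt{\min\{k,K\}}$. This has the largest possible order of growth relative to $t_3$ at every $k\leqslant K$.
- $t_k=\min\{\max\{1,k/m\},\,m/\log m\}$, for $m\geqslant3$. This is flat up to $m$ clusters, and then rises by a factor $m/\log m$ by the time $k=m^2/\log m$. A long plateau need not mean that the structure of the digraph has been found.

Edge weights are not essential for these phenomena.

**Corollary 3.5.** *Let $(t_k)$ be $\kappa$-admissible with $t_3>0$, and let $K\geqslant3$. There are an unweighted tournament $G'$ and a number $s>0$ such that $st_k\leqslant\mathrm{TF}_k(G')\leqslant2C\kappa\,st_k$ for all $3\leqslant k\leqslant K$.*

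*Proof.* Rescale the digraph $G$ of Theorem 3.2 so that $|B_{uv}|\leqslant1$, and replace each vertex by $N$ copies. This multiplies every $\mathrm{TF}_k$ by exactly $N^2$. Indeed, partitions of $G$ lift to the copies. Conversely, fix a labelling $f$ of the copies and a pattern $F$. Keeping one random copy of each vertex divides $\sum B_{uv}F_{f(u)f(v)}$ by $N^2$ in expectation.

Now orient each pair of copies independently, from a copy of $u$ to a copy of $v$ with probability $(1+B_{uv})/2$. There are at most $K^{nN}3^{K^2}$ pairs $(f,F)$. By Hoeffding's inequality and a union bound, with positive probability all the corresponding sums are within $O(N^{3/2})$ of their means, where the constant depends only on $n$ and $K$. Take $N$ large. □

# Chapter 4. Hierarchical Clustering

The partitions that attain the flow profile for different $k$ need not be related. In practice one often wants a single hierarchy, which can be cut at any level. Here a *hierarchy* is a sequence of partitions $\mathcal P_3,\dots,\mathcal P_n$ in which $\mathcal P_k$ has at most $k$ clusters and is refined by $\mathcal P_{k+1}$. Sections 4.1 and 4.2 prove the two parts of the following theorem.

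**Theorem 4.1.** *Let $\Lambda=(\log n/\log\log n)^2$. There are universal constants $c,C>0$ for which the following statements hold for all $n\geqslant3$.*

1. *Every digraph on $n$ vertices has a hierarchy with $\mathrm{TF}(\mathcal P_k)\geqslant c\,\mathrm{TF}_k/\Lambda$ for all $3\leqslant k\leqslant n$.*
2. *There is a digraph on $n$ vertices with $\mathrm{TF}_3>0$ in which every hierarchy has $\mathrm{TF}(\mathcal P_k)\leqslant C\,\mathrm{TF}_k/\Lambda$ for some $k$.*

We may assume that $n$ is large. For bounded $n$, the first statement follows from Lemma 3.1 by using an optimal three-way partition at every level, and the second is trivial.

## 4.1 Constructing a Hierarchy

We share the vertices among $J$ scales, so that each scale keeps about a $1/J^2$ fraction of its flow. Using every power of two as a scale would require $J\approx\log n$. We save a factor $\log\log n$ by concentrating each scale's share on few of its clusters, which allows the scales to be further apart.

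**Construction Description.** For an integer $r\geqslant3$, put $L=15r$ and $J=L^4$. Choose the least $r$ with $r^J\geqslant n$. Then $J=\Theta(\log n/\log\log n)$.

Let $T=\mathrm{TF}_3$, which we may assume positive by Lemma 3.1. Call $r,r^2,\dots,r^J$ the *candidates*. Let $m_1$ be the least candidate with $\mathrm{TF}_{m_1}\geqslant J^2T$. Let $m_{j+1}$ be the least candidate with $\mathrm{TF}_{m_{j+1}}\geqslant2\,\mathrm{TF}_{m_j}$. Continue for as long as such candidates exist; there may be none.

Write $T_j=\mathrm{TF}_{m_j}$, and let $\mathcal O_j$ be a partition attaining it. Then
$$\sum_jT/T_j\leqslant2/J^2,\qquad m_1\geqslant J^4/64^2, \tag{4.1}$$
where the second inequality follows from Lemma 3.1. We form disjoint sets $W_j$ in three steps.

1. For each $j$, select every cluster of $\mathcal O_j$ independently with probability $1/L$.
2. Discard each vertex that lies in more than $2J/L$ selected clusters.
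3. Independently for each remaining vertex, put it in $W_j$ with probability $L/(2J)$ for each $j$ at which it was selected. These probabilities sum to at most $1$, so we take the events to be mutually exclusive.

**Construction Analysis.** We use the following variance bound twice. Let $X$ be symmetric with zero diagonal, and suppose its rows have $\ell_1$-norm at most $\Delta$. Let $z$ have independent $\{0,1\}$ entries with means $x_u\leqslant\beta$. Then $\mathbb E\,z^\intercal Xz=x^\intercal Xx$. Expanding in the centred variables $z_u-x_u$ gives
$$\mathrm{Var}(z^\intercal Xz)\leqslant4\sum_ux_u(Xx)_u^2+2\sum_{u,v}X_{uv}^2x_ux_v\leqslant4\beta^3\Delta\|X\|_{\infty\to1}+2\beta^2\|X\|_F^2. \tag{4.2}$$

**Lemma 4.2.** *For large $n$ there is an outcome in which, for every $j$, the following holds. The set $W_j$ meets at most $2m_j/L$ clusters of $\mathcal O_j$, and the total trade flow between the pieces $W_j\cap S$, for $S\in\mathcal O_j$, is at least $T_j/(32J^2)$.*

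*Proof.* We first record some deterministic bounds. Every cluster $S_a$ of every partition satisfies
$$\sum_b|\mathrm{NF}(S_a,S_b)|\leqslant T. \tag{4.3}$$
To see this, merge the other clusters into two groups according to the sign of their net flow with $S_a$. In particular, the rows of $B$ have $\ell_1$-norm at most $T$.

For $u\in S_a$ and $v\in S_b$, where $S_a,S_b\in\mathcal O_j$, put $X^{(j)}_{uv}=B_{uv}\,\mathrm{sign}\,\mathrm{NF}(S_a,S_b)$. This matrix is symmetric with zero diagonal. Refining $\mathcal O_j$ according to two sign vectors, and applying Lemma 3.1, gives
$$\|X^{(j)}\|_{\infty\to1}\leqslant2\,\mathrm{TF}_{4m_j}\leqslant512\,T_j. \tag{4.4}$$
In the same way $\|B\|_{\infty\to1}\leqslant2\,\mathrm{TF}_4=O(T)$. Applying Lemma A.1 to the rows $B_u$ gives
$$\|X^{(j)}\|_F\leqslant\sum_u\|B_u\|_2\leqslant\sqrt2\,\|B\|_{\infty\to1}=O(T). \tag{4.5}$$

*Step 1.* By Chebyshev's inequality, more than $2m_j/L$ clusters of $\mathcal O_j$ are selected with probability at most $L/m_j$.

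Let $y_j$ be the indicator vector of the union of the selected clusters. Then $y_j^\intercal X^{(j)}y_j$ has mean $2T_j/L^2$. Apply (4.2) to the matrix $(|\mathrm{NF}(S_a,S_b)|)_{a,b}$, whose row sums are at most $T$ by (4.3) and whose entries sum to $2T_j$. This bounds the variance by $12\,TT_j/L^2$. Hence $y_j^\intercal X^{(j)}y_j<T_j/L^2$ with probability at most $12L^2T/T_j$.

By (4.1), both failure probabilities sum over $j$ to $o(1)$.

*Step 2.* By Hoeffding's inequality, a vertex is discarded with probability at most $e^{-2J/L^2}=e^{-2L^2}$. Let $\hat y_j$ be $y_j$ with the discarded vertices removed. The resulting change in the quadratic form is
$$E_j=(y_j-\hat y_j)^\intercal X^{(j)}(y_j+\hat y_j).$$
Apply Grothendieck's inequality (Lemma A.4) in the space of square-integrable random variables, to the families $\mathrm{sign}(E_j)\,(y_j-\hat y_j)_u$ and $(y_j+\hat y_j)_v$. Their norms are at most $e^{-L^2}$ and $2$. By (4.4), we get $\mathbb E|E_j|=O(e^{-L^2}T_j)$.

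Markov's inequality and a union bound over at most $J=L^4$ indices show that, with probability $1-o(1)$, all $|E_j|$ are at most $T_j/(2L^2)$. Fix an outcome of Steps 1 and 2 in which none of the failures occurs. Then $\hat y_j^\intercal X^{(j)}\hat y_j\geqslant T_j/(2L^2)$ for every $j$.

*Step 3.* Let $z_j$ be the indicator vector of $W_j$, and put $\beta=L/(2J)$. The entries of $z_j$ are independent, with mean vector $\beta\hat y_j$. Thus $z_j^\intercal X^{(j)}z_j$ has mean at least $T_j/(8J^2)$. By (4.2)–(4.5), its variance is $O(\beta^3TT_j+\beta^2T^2)$. It is therefore smaller than $T_j/(16J^2)$ with probability
$$O\big(L^3J\,T/T_j+L^2J^2\,T^2/T_j^2\big).$$
By (4.1), these probabilities sum to $O(L^3/J)=o(1)$. Finally, $z_j^\intercal X^{(j)}z_j$ is at most twice the total trade flow between the pieces of $W_j$. □

*Proof of statement 1 of Theorem 4.1.* Let $\mathcal R_0$ be an optimal three-way partition. For $j\geqslant1$, take the partition consisting of the pieces of $W_1,\dots,W_j$ and one cluster for all other vertices. Let $\mathcal R_j$ be its common refinement with $\mathcal R_0$. These partitions are nested. Since $\sum_{i\leqslant j}m_i\leqslant2m_j$ and $m_j\geqslant L$, we have
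$$|\mathcal R_j|\leqslant3(1+4m_j/L)\leqslant15m_j/L=m_j/r .$$

Given $3\leqslant k\leqslant n$, let $m$ be the least candidate with $m\geqslant k$, so that $m\leqslant rk$. Let $j$ be the largest index with $m_j\leqslant m$, or $j=0$ if there is none. Put $\mathcal P_k=\mathcal R_j$. This partition has at most $k$ clusters, and $j$ does not decrease with $k$.

If $j=0$, then $\mathrm{TF}_k\leqslant\mathrm{TF}_m<J^2T=J^2\,\mathrm{TF}(\mathcal P_k)$. Otherwise, Lemma 4.2 gives
$$\mathrm{TF}_k\leqslant\mathrm{TF}_m<2T_j\leqslant64J^2\,\mathrm{TF}(\mathcal P_k).\qquad\square$$

## 4.2 A Matching Lower Bound

We again place blocks on different coordinates. To collect the flow of a block, a cluster must nearly determine the corresponding coordinate of its vertices. In a hierarchy, few vertices can be used in this way for two blocks.

*Proof of statement 2 of Theorem 4.1.* Let $J\geqslant2$, and let $L$ be the power of $3$ in $[J^2,3J^2)$. For $j\in[J]$, put
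$$k_j=3L^{4j+4},\qquad\tau_j=L^j .$$
Each $k_j$ is an odd power of $3$. Let $M^{(j)}$ be the Paley matrix $(\chi(s-s'))_{s,s'}$, where $\chi$ is the quadratic character of $\mathbb F_{k_j}$. It is skew-symmetric, with off-diagonal entries $\pm1$, zero row sums, and operator norm $\sqrt{k_j}$.

Put $q=k_J$ and $V=\mathbb F_q^2$, and let $\mu$ be the uniform measure on $V$. Choose distinct $\theta_1,\dots,\theta_J\in\mathbb F_q$, and surjections $\phi_j:\mathbb F_q\to\mathbb F_{k_j}$ with fibres of equal size. For $x=(\alpha,\beta)\in V$, let $x_j=\phi_j(\alpha+\theta_j\beta)$. These coordinates are uniform and pairwise independent. Define
$$B_{xy}\triangleq\frac1{|V|^2}\sum_j\tau_jM^{(j)}_{x_jy_j}.$$
As in Section 3.2, partitioning by $x_j$ cancels all other blocks. Hence
$$2\,\mathrm{TF}_{k_j}\geqslant\tau_j(1-1/k_j)\geqslant\tau_j/2. \tag{4.6}$$

*The contribution of one block.* Fix a partition $S_1,\dots,S_\ell$ and a block $i$. Let $P$ be the $k_i\times\ell$ matrix with $P_{sa}=\mu\{x\in S_a:x_i=s\}$, and write $P_a$ for its columns. The block contributes at most $\tau_i\|P^\intercal M^{(i)}P\|_1$ to twice the total trade flow.

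Suppose $0\leqslant P',P''\leqslant P$ entrywise. Any signed sum of the columns of $P''$ has entries at most $1/k_i$ in absolute value, and hence Euclidean norm at most $k_i^{-1/2}$. The operator norm bound gives
$$\|P'^\intercal M^{(i)}P''\|_1\leqslant\sum_a\|P'_a\|_2. \tag{4.7}$$
Since $\|P_a\|_2^2\leqslant\mu(S_a)/k_i$, and the entries of $M^{(i)}$ lie in $[-1,1]$, we obtain
$$\|P^\intercal M^{(i)}P\|_1\leqslant\min\big\{1,\sqrt{\ell/k_i}\big\}. \tag{4.8}$$

Now fix a hierarchy and consider $\mathcal P_{k_j}$. By (4.8), each block $i\neq j$ contributes at most $\tau_jL^{-|i-j|}$. Together they contribute at most $4\tau_j/L$.

Let $W_j$ be the set of vertices $x$ for which at least an $L^{-2}$ fraction of the cluster of $x$ in $\mathcal P_{k_j}$ has $j$th coordinate $x_j$. For block $j$, split $P=P^{\mathrm{in}}+P^{\mathrm{out}}$ according to membership of $W_j$. Every entry of $P_a^{\mathrm{out}}$ is at most $L^{-2}\mu(S_a)$, so $\sum_a\|P^{\mathrm{out}}_a\|_2\leqslant1/L$. Write
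$$P^\intercal M^{(j)}P=(P^{\mathrm{out}})^\intercal M^{(j)}P+(P^{\mathrm{in}})^\intercal M^{(j)}P^{\mathrm{out}}+(P^{\mathrm{in}})^\intercal M^{(j)}P^{\mathrm{in}}.$$
By (4.7) and skew-symmetry, each of the first two terms has $\|\cdot\|_1$-norm at most $1/L$. The third has norm at most $\mu(W_j)^2$. Therefore
$$2\,\mathrm{TF}(\mathcal P_{k_j})\leqslant\tau_j\big(\mu(W_j)^2+6/L\big). \tag{4.9}$$

*The sets $W_j$ are almost disjoint.* Let $i<j$, and let $S$ be a cluster of $\mathcal P_{k_j}$. On $S\cap W_j$, the coordinate $x_j$ takes at most $L^2$ values. Since $S$ lies inside one cluster of $\mathcal P_{k_i}$, the coordinate $x_i$ takes at most $L^2$ values on $S\cap W_i$. By pairwise independence,
$$\mu(W_i\cap W_j)\leqslant k_j\cdot\frac{L^4}{k_ik_j}\leqslant L^{-4}.$$
It follows that
$$\sum_j\mu(W_j)\leqslant1+\sum_{i<j}\mu(W_i\cap W_j)\leqslant2 .$$
Some $j$ thus has $\mu(W_j)\leqslant2/J$. For this $j$, inequalities (4.6) and (4.9) give
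$$\mathrm{TF}(\mathcal P_{k_j})\leqslant\frac{20}{J^2}\,\mathrm{TF}_{k_j}.$$

The digraph has $k_J^2=\exp(O(J\log J))$ vertices. Given $n$, take the largest $J$ for which this number is at most $n$, and add isolated vertices. Then $J=\Omega(\log n/\log\log n)$, as required. □

# Chapter 5. Concluding Remarks

We have studied how the trade flow of [13] depends on the number of clusters, through the optimal values and through the partitions that attain them.

**Profiles.** Monotonicity and two growth inequalities describe all flow profiles up to a universal factor. We have not optimised this factor, so the theorem does not describe changes of the curve by small constant ratios. The exact value of $\sup_G\mathrm{TF}_k/\mathrm{TF}_\ell$ remains open. So does the corresponding question for the size-normalised objectives of [13].

**Hierarchies.** Requiring nested partitions costs a factor $\Theta((\log n/\log\log n)^2)$ in the worst case. The lower bound does not depend on any computational assumption. The upper bound is an existence result, since the construction starts from optimal partitions. The hard examples have many nearly independent cluster structures at different scales, and it would be interesting to know whether trade networks have this feature.

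# Appendix A. Omitted Proofs and Additional Details

## A.1 Inequalities Used in Chapters 3 and 4

**Lemma A.1 (Khintchine's Inequality, [20]).** *For a real vector $a$ and independent uniform signs $\sigma_i$, we have $\mathbb E|\sum_i\sigma_ia_i|\geqslant\|a\|_2/\sqrt2$.*

**Lemma A.2 (Sudakov–Fernique Inequality, [1, Theorem 2.2.3]).** *Let $(X_t)$ and $(Y_t)$ be Gaussian vectors on the same finite index set. Suppose that $\mathbb EX_t=\mathbb EY_t$ and $\mathbb E(X_s-X_t)^2\leqslant\mathbb E(Y_s-Y_t)^2$ for all $s,t$. Then $\mathbb E\max_tX_t\leqslant\mathbb E\max_tY_t$.*

In (3.8), both processes have mean $-\psi(Q)$ and are continuous in $Q$. The finite statement extends to them by taking increasing finite subsets of a countable dense subset of the class.

**Lemma A.3 (Gaussian Concentration, [4, Theorem 5.6]).** *If $\Psi$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, then $\mathbb P[\Psi>\mathbb E\Psi+\sigma u]\leqslant e^{-u^2/2}$ for all $u>0$.*

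**Lemma A.4 (Grothendieck's Inequality, see [2]).** *For a real matrix $X$ and vectors $a_u,b_v$ in a real Hilbert space,*
$$\sum_{u,v}X_{uv}\langle a_u,b_v\rangle\leqslant2\,\|X\|_{\infty\to1}\max_u\|a_u\|\max_v\|b_v\| .$$

## A.2 Omitted Proof of Lemma 3.3

*Proof.* For $\ell\geqslant3$, define
$$h_\ell\triangleq\sup_{k\geqslant3}\,t_k\min\{1,\ell/k\}=\sup_{k\geqslant\ell}\,\ell\,t_k/k .$$
The sequence $h_\ell$ is bounded and non-decreasing, and $h_\ell/\ell$ is non-increasing. Admissibility gives $t_\ell\leqslant h_\ell\leqslant\kappa t_\ell$. It also gives, for $k\geqslant\ell$,
$$\frac{h_k}{\sqrt k}\leqslant\sup_{m\geqslant k}\frac{t_m}{\sqrt m}\leqslant\frac{\kappa t_\ell}{\sqrt{\log\ell}}. \tag{A.1}$$

Put $k_1=3$, and always write $\tau_j=h_{k_j}$. Let $k_{j+1}$ be the least $k>k_j$ satisfying both
$$h_k\geqslant2\tau_j\qquad\text{and}\qquad\frac{h_k}{k}\leqslant\frac{\tau_j}{2k_j}. \tag{A.2}$$
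These conditions imply $k_{j+1}\geqslant4k_j$. As $h$ is bounded, the process stops at some index $J$. Statement 3 follows from (A.1).

For statement 2, note that $\tau_j$ at least doubles and $\tau_j/k_j$ at least halves at each step. Hence
$$\sum_{k_j\leqslant\ell}\tau_j+\ell\sum_{k_j>\ell}\frac{\tau_j}{k_j}\leqslant2h_\ell+2h_\ell\leqslant4\kappa t_\ell .$$

For statement 1, suppose first that $\ell\geqslant k_J$. The second condition in (A.2) holds for all large $k$, so the first can never hold. Thus $h_\ell<2\tau_J$.

Now suppose $k_j\leqslant\ell<k_{j+1}$. One of the conditions in (A.2) fails at $m=k_{j+1}-1$. If the first fails, then $h_\ell\leqslant h_m<2\tau_j$. If the second fails, then, since $m\geqslant3$,
$$\frac{\tau_{j+1}}{k_{j+1}}\geqslant\frac34\cdot\frac{h_m}{m}\geqslant\frac38\cdot\frac{\tau_j}{k_j}\geqslant\frac38\cdot\frac{h_\ell}{\ell}.$$
In every case, $\max_j\tau_j\min\{1,\ell/k_j\}\geqslant h_\ell/3\geqslant t_\ell/3$. □
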